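# On the critical points of the functions with pseudoconvex sublevel sets and constraint qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous function on a convex set has pseudoconvex sublevel sets exactly when it is quasiconvex. We determine how large the set of critical points on a typical level of such a function can be. Let $f$ be quasiconvex and of Hölder class $\mathcal C^s$, $s>1$, on an open convex subset of $\mathbf R^n$, $n\ge2$, and let $0<q\le1$. For $\mathcal H^q$-almost every $t$, the critical points on the level $t$, together with their unit normals, form a set of zero $\mathcal H^\mu$-measure, where
$$\mu=\max\{0,\ n+1-2sq,\ n-1-\sigma(s)q\}$$
and $\sigma$ is an explicit piecewise linear function. Examples show that no smaller exponent in $[0,n-1)$ has this property. Consequently, for almost every right-hand side, quasiconvex inequality constraints of class $\mathcal C^s$ are qualified outside a set of dimension at most $n-1-\min\{2s-2,\sigma(s)\}$, and everywhere if this number is not positive. The bound cannot be improved.

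*Keywords:* Generalized convex functions; Pseudoconvex sublevel sets; Constraint qualifications; Dubovitskii–Federer theorem; Hausdorff measure

## 1. Introduction

In this paper we measure the set on which first-order optimality conditions break down for smooth functions with pseudoconvex sublevel sets. These functions were introduced by Ivanov [12], who proved that the continuous ones are precisely the quasiconvex functions [12, Theorem 2]. His necessary conditions assume an Abadie constraint qualification, and some of his sufficient conditions assume a strongly pseudoconvex sublevel set [12, Theorems 5, 9–11]. For a single differentiable quasiconvex function, both hypotheses fail at a critical point which lies on the boundary of its sublevel set and is not a minimizer. We find the exact bound for the dimension of the set of such points on a typical level. We do so for every dimension $n\ge2$ and every Hölder smoothness $s>1$, with "typical" understood in the sense of any Hausdorff measure $\mathcal H^q$, $0<q\le1$.

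Vanishing gradients have been an obstacle in quasiconvex programming since Arrow and Enthoven [2]. Crouzeix and Ferland [6] showed that the critical points which are not minimizers are all that separates differentiable quasiconvex functions from pseudoconvex ones. Constraint qualifications at almost every right-hand side were obtained by Spingarn and Rockafellar [16] for data whose smoothness grows with the dimension. Nonsmooth and semialgebraic data are treated in [3] and [5].

The closest earlier results use no convexity. The critical values of a $C^n$ function on $\mathbf R^n$ form a null set (Morse [14]), and $C^{n-1,1}$ is enough (Bates [4]), but $C^{n-1}$ is not (Whitney [18]). For a $C^k$ function with $k<n$, the critical points on almost every level have zero $\mathcal H^{n-k}$-measure (Dubovitskii [7]). For $k>n$, the critical values have zero $\mathcal H^{n/k}$-measure (Federer [9, 3.4.3]). Hajłasz, Korobkov and Kristensen [11] joined these theorems: on $\mathcal H^q$-almost every level the critical points have zero $\mathcal H^{n-kq}$-measure. Hölder classes are considered in [10,15]. We find the exponent which replaces $n-kq$ when the sublevel sets are convex.

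We now fix the notation. Throughout, $n\ge2$, $d:=n-1$, $\Omega\subset\mathbf R^n$ is open and convex, $B(x,r)$ is a closed ball, and $B:=B(0,1)$. We write $|A|$ for the outer Lebesgue measure and $\mathcal H^\mu$ for the Hausdorff measure, so that $\mathcal H^0(A)=0$ means $A=\emptyset$. The letters $c,C$ denote positive constants which may change from line to line.

Let $s=k+\alpha$, where $k\ge0$ is an integer and $0<\alpha\le1$. The class $\mathcal C^s$ consists of the $C^k$ functions whose derivatives of order $k$ are locally $\alpha$-Hölder. In particular, $C^k\subset\mathcal C^k=C^{k-1,1}$.

A function is quasiconvex if its sublevel sets are convex. A differentiable quasiconvex function satisfies [2]
$$f(x')\le f(x)\quad\text{implies}\quad\langle\nabla f(x),x'-x\rangle\le0.\tag{1}$$
As in [12], $N(x)$ is the normal cone at $x$ of the sublevel set $\{f\le f(x)\}$. Put
$$Z(t):=\{x\mid f(x)=t,\ \nabla f(x)=0\},\qquad Z^*(t):=\{(x,\nu)\mid x\in Z(t),\ \nu\in N(x),\ |\nu|=1\}.$$

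For $s>1$ and odd $m\ge3$ define
$$\sigma_m(s):=\max\Big\{2m,\ s+\frac{s-1}{2m-2}\Big\},\qquad \sigma(s):=\min_{m=3,5,7,\dots}\sigma_m(s),$$
$$D(s,q):=\max\{n+1-2sq,\ n-1-\sigma(s)q\}.$$
The second term in $\sigma_m$ gives the maximum exactly when $s\ge2m-1$. Thus $\sigma(s)=6$ for $s\le5$, and
$$s+1\le\sigma(s)\le s+2\quad\text{for } s\ge5.\tag{2}$$
For the upper bound in (2), take the largest odd $m$ with $2m-1\le s$.

We have $D(s,1)=n-1-\chi(s)$, where
$$\chi(s):=\min\{2s-2,\ \sigma(s)\}.$$
So $\chi(s)$ will be the guaranteed codimension of the critical set inside almost every level. It does not depend on $n$.

| Smoothness | $C^2$ | $C^3$ | $C^4$ | $C^5$ | $C^6$ | $C^7$ | $C^8$ | $C^9$ |
|---|---|---|---|---|---|---|---|---|
| Arbitrary functions [7] | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
| Quasiconvex functions | 2 | 4 | 6 | 6 | 29/4 | 17/2 | 39/4 | 10 |

Section 2 contains lemmas which do not involve convexity. Section 3 describes the critical points of finite order. The estimate is proved in Section 4 and its sharpness in Section 5. Section 6 applies it to nonlinear programming.

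## 2. Lemmas on the levels of Hölder functions

In this section $0<q\le1$ and $\mu\ge0$ are fixed.

**Definition 1.** We call a real function $\varphi$, defined on a subset $A$ of a Euclidean space, *thin* if $\mathcal H^\mu(\varphi^{-1}(t))=0$ for $\mathcal H^q$-almost every $t$.

A function which is thin on each of countably many sets is thin on their union. The next lemma is a form of the coarea inequality; compare [9, 2.10.25] and [11]. We accept that $0^0=1$.

**Lemma 1.** *Suppose that for every $\varepsilon>0$ the set $A$ is a countable union of sets $A_i$ with $\operatorname{osc}_{A_i}\varphi<1$ and*
$$\sum_i(\operatorname{diam}A_i)^\mu(\operatorname{osc}_{A_i}\varphi)^q<\varepsilon.\tag{3}$$
*Then $\varphi$ is thin.*

**Proof.** Let $T_a$ be the set of $t$ for which the $\mu$-dimensional Hausdorff content of $\varphi^{-1}(t)$ exceeds $a>0$. Enclose $\varphi(A_i)$ in two dyadic intervals of length at most $2\operatorname{osc}_{A_i}\varphi$, or of sufficiently small length if the oscillation is zero. Give both the weight $(\operatorname{diam}A_i)^\mu$. If $a_J$ is the total weight of a dyadic interval $J$, then $\sum a_J|J|^q\le C\varepsilon$, and $\sum_{J\ni t}a_J>a$ for $t\in T_a$.

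Let $b_J$ be the total weight of the intervals strictly containing $J$. For each $u\in[0,a)$ the intervals with $b_J\le u<b_J+a_J$ cover $T_a$. Averaging over $u$, we find a cover with $\sum|J|^q\le C\varepsilon/a$. Hence $\mathcal H^q(T_a)=0$. □

The use of density points in the following lemma goes back to Bates [4].

**Lemma 2.** *Let $\gamma>1$, let $A\subset\mathbf R^l$ be bounded, $l\ge1$, and let $|\varphi(a)-\varphi(a')|\le C|a-a'|^\gamma$ on $A$. For every $\delta>0$ there exist $r_1>0$ and $A'\subset A$ with $|A\setminus A'|<\delta$ such that, whenever $a\in A'$ and $|\xi-a|\le r_1$,*
$$\operatorname{dist}(\xi,A)\le\delta|\xi-a|,\qquad\text{and}\qquad|\varphi(\xi)-\varphi(a)|\le\delta|\xi-a|^\gamma\ \text{ if }\xi\in A.$$

**Proof.** Fix a large integer $N$. Let $G_j$ be the closed set of points $a\in\operatorname{cl}A$ such that $\operatorname{dist}(\xi,A)\le|\xi-a|/N$ for $|\xi-a|\le1/j$. These sets increase, and their union contains all density points of $\operatorname{cl}A$. Take $A':=A\cap G_j$ and $r_1:=1/j$ with $j$ large.

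If $a\in A'$, $\xi\in A$ and $|\xi-a|\le r_1$, then $a$ and $\xi$ are joined in $A$ by $N$ steps of length at most $5|\xi-a|/N$. Hence $|\varphi(\xi)-\varphi(a)|\le C5^\gamma N^{1-\gamma}|\xi-a|^\gamma$. □

**Lemma 3.** *Let $A\subset\mathbf R^l$, $\gamma>1$ and $\mu\ge l-\gamma q$. Suppose that for every $a\in A$ we have $\varphi(a')-\varphi(a)=O(|a'-a|^\gamma)$ as $a'\to a$ in $A$. Then $\varphi$ is thin.*

**Proof.** The case $l=0$ is trivial. Otherwise, after a countable decomposition of $A$, we may assume the hypotheses of Lemma 2. Consider a part of $A$ which lies in a cube $Q$ and on which the Hölder constant at small distances is $L$. A fine grid of side $r$ divides it into sets for which the sum in (3) is at most
$$C|Q|r^{-l}r^\mu(Lr^\gamma)^q\le CL^q|Q|.$$
Apply this to $A'$ with $L=\delta$. Cover $A\setminus A'$ by cubes of total volume less than $\delta$, and apply it in each cube with the original Hölder constant. The total is $O(\delta^q+\delta)$, and Lemma 1 applies. □

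We also need Morse's decomposition [14,15] for several orders of smoothness at once. The usual proof gives this version.

**Lemma 4.** *Let $b>0$ and $A\subset\mathbf R^n$. Then $A$ is a countable union of sets $\Theta(V')$, where $\Theta$ is a $C^1$ immersion of an open ball $V\subset\mathbf R^l$, $0\le l\le n$, and $V'\subset V$, with the following property. If $v\in V'$, $0\le j<b$ is an integer, and $\psi$ is of class $\mathcal C^{b-j}$ and vanishes on $A$ near $\Theta(v)$, then*
$$\psi(\Theta(w))=O(|w-v|^{b-j})\quad\text{as } w\to v.$$

**Proof.** We use induction on $n+\lceil b\rceil$, allowing all $n\ge0$. If $n=0$ or $b\le1$, the identity map suffices. Otherwise let $A_1$ be the set of $x\in A$ such that every $\mathcal C^b$ function vanishing on $A$ near $x$ has zero gradient at $x$.

Decompose $A_1$ by the induction hypothesis for $b-1$. This gives the estimate for $j\ge1$. If $j=0$, then $\nabla\psi$ vanishes on $A_1$ near $\Theta(v)$. Hence $\nabla\psi(\Theta(w))=O(|w-v|^{b-1})$, and we integrate along $[v,w]$.

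Near a point of $A\setminus A_1$, the set $A$ lies on the graph of a $\mathcal C^b$ function of $n-1$ variables. Composition with the graph map preserves each class $\mathcal C^{b-j}$, so the induction hypothesis for $n-1$ applies there. Countably many such neighborhoods cover $A\setminus A_1$. □

## 3. Properties of the critical points of finite order

In this section and the next one, $f\in\mathcal C^s(\Omega)$ is quasiconvex and $s=k+\alpha>1$. We consider only critical points which are not global minimizers.

**Definition 2.** The *order* of a critical point $x$ is the least $m\in\{2,\dots,k\}$ with $D^mf(x)\ne0$. If there is no such $m$, we call $x$ *flat*.

The algebraic part of the next lemma is known; see Ahmadi, Olshevsky, Parrilo and Tsitsiklis [1].

**Lemma 5.** *Let $x$ have order $m$. Then $m$ is odd, and the Taylor form of degree $m$ at $x$ is $P(v)=a\langle\nu,v\rangle^m$ with $a>0$ and $|\nu|=1$. Moreover, $N(x)$ is the ray generated by $\nu$.*

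**Proof.** The form $P$ is quasiconvex, being the limit of $r^{-m}(f(x+rv)-f(x))$ as $r\to+0$. Let $B_0$ be a ball on which $f<f(x)$. Quasiconvexity of $f$ gives $P\le0$ on $B_0-x$ and $P\ge0$ on $x-B_0$. For even $m$ this would force $P=0$, so $m$ is odd.

The closed convex cone $\{P\le0\}$ is not $\mathbf R^n$, and together with its negative it covers $\mathbf R^n$. Hence it is a half-space $\{\langle\nu,v\rangle\le0\}$. The closed convex sets $\{P\le t\}$, $t\ge0$, contain it, so they are invariant under translations orthogonal to $\nu$. This gives the formula for $P$.

If $f(x')\le f(x)$, then $P(x'-x)\le0$, whence $\nu\in N(x)$. Every direction $v$ with $\langle\nu,v\rangle<0$ enters the sublevel set, so there is no other unit normal. □

Fix a point $x_0$ of order $m$. Choose orthonormal coordinates $x=(y,z)\in\mathbf R^d\times\mathbf R$ with origin $x_0$ and with the $z$-axis along its normal. After multiplying $f$ by a positive constant, we may suppose that $\partial_z^mf(0)=m!$.

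We work in a small cylinder $U\times I$ about the origin, where $U$ is a ball which we shrink when necessary. There $1\le\partial_z^mf\le C$. Also $f_z\ge0$ by (1), because for a fixed small $r>0$ we have $f(y,z-r)<f(y,z)$ near the origin. An $m$-th finite difference is at most $2^m$ times the oscillation, so
$$f(y,z')-f(y,z)\ge c(z'-z)^m\quad\text{for } z<z'.\tag{4}$$
For $t$ near $f(0)$, the set $\{f\le t\}$ is given in the cylinder by $z\le u_t(y)$, with $u_t$ concave on $U$.

The equation $\partial_z^{m-1}f=0$ defines a graph $z=h(y)$ with $h\in\mathcal C^{s-m+1}$. It contains all points of order $m$ in the cylinder. Let $E\subset U$ be the set of their projections, and put
$$\eta(y):=f(y,h(y)),\qquad e(y):=f_z(y,h(y)).$$
For $y\in E$, Taylor's formula gives
$$|f(y,z)-\eta(y)|\le C|z-h(y)|^m.\tag{5}$$
By Lemma 5, the normal at such a point is parallel to $\nabla\partial_z^{m-1}f$, and hence to $(-\nabla h(y),1)$. Thus, if $\ell_y$ is the affine function tangent to $h$ at $y$, then
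$$u_{\eta(y)}\le\ell_y\quad\text{on } U.\tag{6}$$

**Lemma 6.** *If $U$ is small enough, then for all $y,y'\in E$*
$$-\langle\nabla h(y')-\nabla h(y),\,y'-y\rangle\ge c\,|\eta(y')-\eta(y)|^{1/m}.\tag{7}$$

**Proof.** $1^0)$ Let $t:=\eta(y)\le t':=\eta(y')$ and $r:=(t'-t)^{1/m}$. The left-hand side of (7) equals
$$\big(\ell_{y'}(y)-h(y)\big)-\big(h(y')-\ell_y(y')\big).$$
If $r=0$, this is nonnegative by (6). Let $r>0$. By (5) and (6), the first bracket is at least $c_0r$ for a constant $c_0>0$. Write the second bracket as $\gamma r$. By (4) and (6), $\gamma\le C$.

It suffices to show that $\gamma\le c_0/2$ when $y,y'$ are near the origin. Assume the contrary. Then there is a sequence of pairs $y,y'\to0$ along which $\gamma$ has a positive limit, denoted again by $\gamma$.

$2^0)$ For $0\le\theta\le1$ put $y_\theta:=y+\theta(y'-y)$, and consider
$$\zeta\mapsto r^{-m}\big(f(y_\theta,\ell_y(y_\theta)+r\zeta)-t\big).$$
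This increasing function takes the value $T$ at a point which depends concavely on $\theta$. For $T=0$ that point is nonpositive, by (6). Along our sequence, the $m$-th derivatives tend to $m!$ locally uniformly. For $\theta=0$ and $\theta=1$ the functions tend to $\zeta^m$ and $1+(\zeta-\gamma)^m$, respectively. Concavity with $T=3$ shows that eventually all the functions lie between $0$ and $3$ on $[0,1]$.

We may therefore pass to the limit along an ultrafilter, for every $\theta$. The limits are increasing monic polynomials $P_\theta$ of degree $m$. The functions $v_T(\theta):=P_\theta^{-1}(T)$ are concave, $v_0\le0$, and
$$v_T(0)=T^{1/m},\qquad v_T(\theta)\ge T^{1/m}+\theta\big(\gamma+(T-1)^{1/m}-T^{1/m}\big).\tag{8}$$
The mean of the complex roots of $P_\theta$ is $\lim_{T\to\infty}(v_T(\theta)-T^{1/m})$. By (8) it is at least $\gamma\theta$. Also, (8) gives $v_T(\theta)\ge T^{1/m}-2\theta$. Hence
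$$0\le P_\theta(\zeta)\le(\zeta+2\theta)^m\quad\text{for }\zeta\ge0.$$

$3^0)$ By the last bound, the polynomials $\lambda^{-m}P_{\lambda\theta}(\lambda\zeta)$ converge along an ultrafilter, as $\lambda\to+0$, to increasing monic polynomials $Q_\theta$, $\theta\ge0$. The mean of the roots of $Q_1$ is at least $\gamma$. The functions $w_T(\theta):=Q_\theta^{-1}(T)$ are concave on $[0,\infty)$. They satisfy $w_T(0)=T^{1/m}$ and $w_0(\theta)=-a\theta$, where $a:=-v_0'(0+)\in[0,2]$.

For $T>0$ the function $w_T(\theta)+a\theta$ is concave and nonnegative on a half-line, so it is nondecreasing. Thus $w_T(1)\ge T^{1/m}-a$, which means that
$$0\le Q_1(\zeta-a)\le\zeta^m\quad\text{for }\zeta>0.$$
Hence $Q_1(\zeta)=(\zeta+a)^m$. The mean of its roots is $-a<\gamma$, a contradiction. □

In the next two lemmas we suppose that $s>2m-1$, so that $h\in C^2$.

**Lemma 7.** *Let $\beta:=\min\{2,s/m\}$ and $y_1\in E$. Then $\eta(y)-\eta(y_1)=O(|y-y_1|^{\beta m})$ as $y\to y_1$ in $U$.*

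**Proof.** Move the origin to $(y_1,h(y_1))$ and turn the $z$-axis along the normal at that point. Let $\beta'$ be the minimum of $|\kappa|/(m-j)$ over the nonconstant monomials $y^\kappa z^j$, $j<m$, which occur in the Taylor polynomial of $f$ of degree $k$. Put $\beta':=\infty$ if there are none. By Lemma 5, $\beta'>1$.

On the hypersurface given by the graph of $h$ we have $z=O(|y|^2)$ in the new coordinates, and the Taylor remainder is $O(|x|^s)$. So it is enough to prove that $\beta'\ge\beta$.

Assume that $\beta'<\beta$. Since $\beta'm<s$, the functions $r^{-\beta'm}(f(ry,r^{\beta'}z)-f(0))$ converge as $r\to+0$ to a quasiconvex polynomial $P$. It has degree $m$ in $z$, with leading term $az^m$, $a>0$, and $P\ne az^m$. The polynomials $P(\cdot,0)$ and $P_z(\cdot,0)$ are homogeneous of degrees $\beta'm$ and $\beta'(m-1)$. As $\beta'$ is not an integer, one of them vanishes identically.

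Suppose that $P(\cdot,0)=0$. Then the closed convex sets $\{P\le t\}$, $t\ge0$, contain the hyperplane $z=0$, and so they are invariant under translations in $y$. Hence $P=az^m$ for $z>0$, and then everywhere. This is impossible.

Otherwise $P_z(\cdot,0)=0$, and $P(y,0)\ne0$ for some $y$. By Euler's identity, $\nabla P(y,0)$ is a nonzero vector orthogonal to the $z$-axis. By (1), the sublevel set at $(y,0)$ misses some line parallel to this axis. But $P\to-\infty$ on that line as $z\to-\infty$, a contradiction. □

**Lemma 8.** *For $y$ near the origin and all small $r>0$,*
$$|\nabla\eta(y)|\le C\,e(y)\Big(r+r^{-1}\big(\operatorname{osc}_{B(y,r)}\eta\big)^{1/m}\Big).\tag{9}$$

**Proof.** Put $\delta:=(c^{-1}\operatorname{osc}_{B(y,r)}\eta)^{1/m}$, with $c$ from (4). If $|v|=r$, then
$$f(y+v,h(y+v)-\delta)\le\eta(y+v)-c\delta^m\le\eta(y).$$
Apply (1) at $(y,h(y))$ and use $\nabla\eta=\nabla_yf+f_z\nabla h$. We obtain
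$$\langle\nabla\eta(y),v\rangle\le e(y)\big(\delta+h(y)+\langle\nabla h(y),v\rangle-h(y+v)\big)\le e(y)(\delta+Cr^2).$$
Taking the maximum over $v$ gives (9). □

## 4. The critical set on a typical level

**Theorem 1** (Estimate of the critical set). *Let $f\in\mathcal C^s(\Omega)$, $s>1$, be quasiconvex. Let $0<q\le1$ and $\mu:=\max\{0,D(s,q)\}$. Then*
$$\mathcal H^\mu(Z^*(t))=\mathcal H^\mu(Z(t))=0\quad\text{for }\mathcal H^q\text{-almost every } t.$$

**Proof.** We discard the minimum value of $f$ and its countably many local maximum values. On each remaining level every point has a unit normal, so $Z(t)$ is a projection of $Z^*(t)$. It is enough to estimate $Z^*(t)$. We may do this locally, and separately for the flat points and for each order.

$1^0)$ *Flat points.* Fix a closed ball $K\subset\Omega$ and $r_0\in(0,1)$. Consider the flat points $x$ with $B(x,r_0)\subset K$. They satisfy $|f(x')-f(x)|\le C|x'-x|^s$ on $K$. Let $S$ be the set of all points $p=x+\nu$, where $x$ is such a point and $\nu\in N(x)$, $|\nu|=1$. The passage to outer parallel bodies is borrowed from Dudley [8].

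Put $L_t:=K\cap\{f\le t\}$, and for $\xi\in K+B$ define
$$\Phi(\xi):=\min\{f(x')\mid x'\in K\cap B(\xi,1)\}.$$
The sets $\{\Phi\le t\}=L_t+B$ are convex. Let $p=x+\nu\in S$ and $t=f(x)$. Then $B(p,1)\cap L_t=\{x\}$. Therefore $\Phi(p)=t$, and $x$ is the metric projection of $p$ onto $L_t$. On each level, $(x,\nu)$ is thus a Lipschitz function of $p$. It suffices to prove that $\Phi$ is thin on $S$.

For $|\xi-p|\le r_0$ we have
$$\Phi(\xi)\le f(x+\xi-p)\le\Phi(p)+C|\xi-p|^s.$$
So Lemma 2 applies to $\Phi$ on $S$ with $\gamma=s$. Moreover, with $L=C$, the inequality
$$\Phi(p+r\nu)\le\Phi(p)+Lr^s\tag{10}$$
holds for small $r$, uniformly on $S$.

Let $S'$ be the set given by Lemma 2 for some $\delta<1/6$. If $p\in S'$ and $r$ is small, there is $p'\in S$ within $r/2$ of $p+3r\nu$, and $\Phi(p')\le\Phi(p)+\delta(4r)^s$. The point $p+r\nu$ is the midpoint of $p'$ and a point of $B(x,1)$, and $\Phi\le\Phi(p)$ on $B(x,1)$. Hence (10) holds uniformly on $S'$ with $L=4^s\delta$.

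$2^0)$ Consider a part of $S$ which lies in a cube $Q$ and satisfies (10) uniformly. To each of its points $p$ attach the open cone $\Gamma_p$ with apex $p+r\nu$, whose base is the disc of radius $\sqrt r/2$ centered at $p$ and orthogonal to $\nu$. This cone has volume $cr^{(n+1)/2}$ and lies in $B(p,\sqrt r)$. It is contained in the convex hull of $B(x,1)$ and $p+r\nu$, and it misses $L_{\Phi(p)}+B$. Hence
$$\Phi(p)<\Phi\le\Phi(p)+Lr^s\quad\text{on }\Gamma_p.\tag{11}$$

Divide $\mathbf R$ into intervals of length $Lr^s$. For each interval, choose a maximal $2\sqrt r$-separated set among the points $p$ whose values lie in it. The cones chosen for one interval are disjoint. By (11), no point belongs to more than two of all the chosen cones. So for small $r$ at most $C|Q|r^{-(n+1)/2}$ points are chosen.

Our part of $S$ is therefore covered by that many sets of diameter at most $4\sqrt r$ and oscillation at most $Lr^s$. Since $\mu\ge n+1-2sq$, the sum in (3) is at most
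$$C|Q|\,r^{-(n+1)/2}\,r^{\mu/2}\,(Lr^s)^q\le CL^q|Q|.$$
Apply this to $S'$, and to $S\setminus S'$ in cubes of total volume less than $\delta$. The total is $O(\delta^q+\delta)$. By Lemma 1, $\Phi$ is thin on $S$.

$3^0)$ *Points of order $m$, when $s\le2m-1$.* We use the notation of Section 3 and Minty's variable [13], $w:=y-\nabla h(y)$. By Lemma 6, for $y,y'\in E$,
$$|w-w'|^2\ge|y-y'|^2+|\nabla h(y)-\nabla h(y')|^2+c|\eta(y)-\eta(y')|^{1/m}.$$
Thus the critical point and its unit normal are Lipschitz functions of $w\in\mathbf R^{n-1}$, and $|\eta(y)-\eta(y')|\le C|w-w'|^{2m}$. Here $2m=\sigma_m(s)\ge\sigma(s)$, so Lemma 3 gives the claim.

$4^0)$ *Points of order $m$, when $s>2m-1$.* Apply Lemma 4, with $b=s-1$, to the set of these points in the cylinder. Write one of the immersions as $\Theta=(Y,X)$, where $Y$ has values in $\mathbf R^d$. Fix $v\in V'$ and put $\rho:=|w-v|$. Then
$$\partial_z^jf(\Theta(w))=O(\rho^{s-j}),\qquad1\le j\le m-1.$$
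The case $j=m-1$ gives $X(w)-h(Y(w))=O(\rho^{s-m+1})$. Thus $\Theta$ is tangent to the graph of $h$ at $v$. Consequently $DY(v)$ is injective and $l\le n-1$.

Expand $f_z$ in the variable $z$ at $\Theta(w)$. The $j$-th term of the expansion of $e(Y(w))$ is $O(\rho^{s-j+(j-1)(s-m+1)})$, $1\le j\le m-1$, and the remainder is $O(\rho^{(m-1)(s-m+1)})$. All these exponents are at least $s-1$. Therefore
$$e(Y(w))=O(\rho^{s-1}).\tag{12}$$
The critical point and its unit normal depend on $v$ in a locally Lipschitz way. So it remains to prove that $\eta\circ Y$ is thin on $V'$.

$5^0)$ Let $l\le n-2$. We use (9) with $r=\rho$, together with Lemma 7 and (12), and get $\nabla\eta(Y(w))=O(\rho^{s+\beta-2})$. Integration along $[v,w]$ gives
$$\eta(Y(w))-\eta(Y(v))=O(\rho^\gamma),\qquad\gamma:=s+\beta-1.$$
If $\beta=2$, then $\gamma\ge\sigma(s)-1$ by (2). If $\beta=s/m$, then $\gamma\ge\sigma_m(s)-1\ge\sigma(s)-1$. Since $q\le1$, in both cases
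$$l-\gamma q\le n-2-(\sigma(s)-1)q\le n-1-\sigma(s)q\le\mu,$$
and Lemma 3 applies.

$6^0)$ Let $l=n-1$. Now $Y$ is a local diffeomorphism at $v$. With $y_1:=Y(v)$, (12) becomes $e(y)=O(|y-y_1|^{s-1})$. Put
$$\lambda:=\frac{s-1}{2m-2}>1,\qquad\gamma:=\sigma_m(s)=s+\lambda,\qquad\Lambda(\rho):=\rho^{1-\gamma}\sup_{B(y_1,\rho)}|\nabla\eta|.$$
Take $y\in B(y_1,\rho)$ and $r:=\rho^\lambda\le\rho$. Since $\rho^{\gamma-1}=r^{2m-1}$, we have $\operatorname{osc}_{B(y,r)}\eta\le C\Lambda(2\rho)r^{2m}$. Since also $\rho^{s-1}r=\rho^{\gamma-1}$, inequality (9) yields
$$\Lambda(\rho)\le C\big(1+\Lambda(2\rho)^{1/m}\big)$$
for all small $\rho$. As $1/m<1$, the values $\Lambda(2^{-i})$ stay bounded. Hence $\eta(y)-\eta(y_1)=O(|y-y_1|^\gamma)$, where $\gamma\ge\sigma(s)$. Lemma 3 completes the proof. □

## 5. Sharpness of the estimate

All but countably many levels of a continuous quasiconvex function are convex hypersurfaces. Therefore we ask about sharpness only below the exponent $n-1$.

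**Theorem 2** (Sharpness). *Let $s>1$, $0<q\le1$ and $0\le\mu<\min\{D(s,q),n-1\}$. Then there exists a quasiconvex function $f\in\mathcal C^s(\mathbf R^n)$, strictly increasing in the last variable, such that $\mathcal H^\mu(Z(t))>0$ for all $t$ in a set of positive $\mathcal H^q$-measure. If $q=1$, this set contains an interval.*

**Proof.** $1^0)$ We begin with two observations.

First, let $F(y,z)$ be a pointwise limit of functions which increase strictly in $z$ from $-\infty$ to $+\infty$. Suppose that their levels are $C^2$ graphs $z=u(y)$ with uniformly bounded Hessians. For large $C_0$ all the functions $u(y)-C_0|y|^2$ are concave. Then
$$f(y,z):=F(y,z+C_0|y|^2)$$
is a limit of quasiconvex functions, and so it is quasiconvex. This change of variables preserves the smoothness, the critical values, and the $y$-coordinates of the critical points. So it is enough to construct $F$.

Second, for small $\kappa>0$ put
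$$V:=\lceil2\kappa^{-q}\rceil,\qquad c_j:=\frac14+\frac j{2V},\quad0\le j<V.$$
Let $T_\kappa$ be the set of all sums $\sum_{i\ge0}c_{j_i}\kappa^i$. If $q<1$, the maps $t\mapsto c_j+\kappa t$ send $[0,1]$ to disjoint subintervals, and $V\kappa^q\ge1$. Hence $\mathcal H^q(T_\kappa)>0$. If $q=1$, the images of $[1/3,2/3]$ cover that interval, so $T_\kappa\supset[1/3,2/3]$.

$2^0)$ *Let $\mu<n+1-2sq$.* Choose $a>s$ with $\mu<n+1-2aq$. For small $\lambda>0$ put $\kappa:=\lambda^a$ and $M:=\lceil\lambda^{-\mu/2}\rceil$.

In $(0,1)^d$ take $R\ge c\lambda^{-(d-\mu)/2}$ groups of $M$ closed cubes of side $\sqrt\lambda$, all disjoint. In $(0,1)$ take at least $c/\lambda$ disjoint closed intervals of length $\lambda$, numbered upwards from zero. We attach the digit $j$ to the $M$ boxes which are products of a cube from the group $j\bmod R$ and the interval numbered $\lfloor j/R\rfloor$. There are enough intervals, since $V=o(R/\lambda)$. For small $\lambda$ we have $R>6$, so $c_{j+R}-c_j>\kappa$.

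There is a smooth function $G$ with $G_z>0$ such that:

- $G=z$ outside a compact subset of $(0,1)^n$;
- $G=c_j+\kappa(z-z_0)/\lambda$ on each box with digit $j$ and bottom $z_0$.

Indeed, over each cube the prescribed values are increasing and lie in $(0,1)$. They extend to a smooth function of $z$ with positive derivative, equal to $z$ outside a compact subset of $(0,1)$. We join these functions to $z$ by convex combinations, using cutoffs in $y$ with disjoint supports.

Let $F_0:=z$. Define $F_{i+1}:=G$ outside the boxes. On a box with digit $j$ and lowest corner $(y_0,z_0)$, define
$$F_{i+1}(y,z):=c_j+\kappa F_i\Big(\frac{y-y_0}{\sqrt\lambda},\frac{z-z_0}\lambda\Big).$$
All the $F_i$ are smooth and have positive $z$-derivative. The scaling of $y$ by $\sqrt\lambda$ and of $z$ by $\lambda$ preserves the Hessian of a graph. So the Hessians of the levels of all the $F_i$ obey the same bound as those of $G$.

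The difference $F_{i+1}-F_i$ consists of disjointly supported rescaled copies of $G-z$. Its derivatives of order $l$ are $O(\lambda^{i(a-l)})$. Since $a>s$, the sequence $F_i$ converges in $\mathcal C^s$ to a function $F$.

On the boxes of generation $i$ we have $|\nabla F_i|=\lambda^{i(a-1)}$. So $\nabla F=0$ on the limit Cantor set. Elsewhere $F_z>0$, and thus $F$ increases strictly in $z$. At a point of the Cantor set with digits $j_0,j_1,\dots$, the value of $F$ is $\sum c_{j_i}\kappa^i$.

Fix $t\in T_\kappa$ and a sequence of digits for it. Each digit can be realized in $M$ disjoint cubes of ratio $\sqrt\lambda$, and $M\lambda^{\mu/2}\ge1$. By the mass distribution principle, the $y$-coordinates of the critical points on the level $t$ form a set of positive $\mathcal H^\mu$-measure.

$3^0)$ *Let $\mu<d-\sigma q$, where $\sigma=\sigma(s)=\sigma_m(s)$.* Replacing $s$ by $\max\{s,2m-1\}$ does not change $\sigma_m$. So we may suppose that $s\ge2m-1$ and $\sigma=s+(s-1)/(2m-2)$.

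We first build a function of Whitney's type [18]. For small $\lambda$ put $\kappa:=\lambda^\sigma$ and $M:=\lceil\lambda^{-\mu}\rceil$. Since $VM=o(\lambda^{-d})$, the unit cube of $\mathbf R^d$ contains $VM$ disjoint closed cubes of side $\lambda$. Attach each digit to $M$ of them. Let $A$ be the self-similar Cantor set which they generate, and put $\eta(y):=\sum c_{j_i}\kappa^i$ at the point $y\in A$ with digits $j_0,j_1,\dots$.

As before, $\mathcal H^\mu(A\cap\eta^{-1}(t))>0$ for every $t\in T_\kappa$. Also $|\eta(y)-\eta(y')|\le C|y-y'|^\sigma$ on $A$. By Whitney's extension theorem [17, Chapter VI], $\eta$ extends to a compactly supported $\mathcal C^\sigma$ function whose derivatives of all positive orders less than $\sigma$ vanish on $A$.

Using the regularized distance [17, Chapter VI], choose a function $\delta\le1$ on $\mathbf R^d$ which is comparable with $\min\{1,\operatorname{dist}(\cdot,A)\}$, is smooth outside $A$, and satisfies $|D^j\delta|\le C_j\delta^{1-j}$ there. Define
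$$W(y,z):=\delta(y)^s\arctan\frac z{\delta(y)},\qquad F(y,z):=z^m+\eta(y)+W(y,z),$$
with $W:=0$ on $A\times\mathbf R$. Outside $A\times\mathbf R$ we have $|D^jW|\le C_j\delta^{s-j}$. Hence $W\in\mathcal C^s$, and its derivatives of orders less than $s$ vanish on $A\times\mathbf R$. So $F\in\mathcal C^s$, and every point $(y,0)$ with $y\in A$ is critical, with value $\eta(y)$.

$4^0)$ It remains to estimate the levels of this function. Since $W(y,0)=0$, for $j=1,2$ we have
$$|D_y^jW|\le C\delta^{s-j-1}|z|,\qquad|D^j\eta|\le C\delta^{\sigma-j}.$$
Put $\zeta:=\delta^{(s-1)/(m-1)}$ and $\omega:=\max\{|z|,\zeta\}$. Then
$$\zeta\le\delta^2,\qquad\delta^{s-1}=\zeta^{m-1},\qquad\delta^{\sigma-1}=\zeta^{m-1/2}.$$
Further, $W_z\ge0$ everywhere, and $W_z\ge\delta^{s-1}/2$ for $|z|\le\delta$. These relations give
$$F_z\ge\tfrac12\omega^{m-1},\qquad|F_y|\le C\omega^{m-1/2},$$
$$|F_{yy}|\le C\omega^{m-1},\qquad|F_{yz}|\le C\omega^{m-3/2},\qquad|F_{zz}|\le C\omega^{m-2}.$$
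In particular, $F$ increases strictly in $z$. For $\varepsilon>0$, the Hessian of a level of $F+\varepsilon z$ is bounded by
$$\frac{|F_{yy}|}{F_z+\varepsilon}+\frac{2|F_{yz}||F_y|}{(F_z+\varepsilon)^2}+\frac{|F_{zz}||F_y|^2}{(F_z+\varepsilon)^3}\le C,$$
with $C$ independent of $\varepsilon$. Step $1^0$ now applies. □

**Remark 1.** The function $D$ is continuous in $s$. Applying Theorem 2 with $s$ slightly larger than an integer $k\ge2$, we see that the exponent $D(k,q)$ is sharp in the class $C^k$ as well.

The case $\mu=0$ of the two theorems describes the critical values.

**Corollary 1.** *Let $s>1$ and*
$$q_0:=\max\Big\{\frac{n+1}{2s},\ \frac{n-1}{\sigma(s)}\Big\}.$$
*The supremum of the Hausdorff dimensions of the sets of critical values of quasiconvex $\mathcal C^s$ functions on $\mathbf R^n$ is $\min\{1,q_0\}$. If $q_0\le1$, each such set has zero $\mathcal H^{q_0}$-measure. If $q_0>1$, it may contain an interval.*

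**Proof.** We have $D(s,q)\le0$ exactly when $q\ge q_0$. □

## 6. Constraint qualifications and optimality conditions

Consider the problem
$$\text{Minimize } f_0(x)\ \text{ subject to }\ x\in S(b):=\{x\in\Omega\mid g_i(x)\le b_i,\ i=1,\dots,p\}.\tag{P$_b$}$$
The Mangasarian–Fromovitz constraint qualification holds at $x\in S(b)$ if some direction $u$ satisfies $\langle\nabla g_i(x),u\rangle<0$ for all active constraints. It implies the Abadie constraint qualification. It also implies that Karush–Kuhn–Tucker multipliers exist whenever $x$ is a local minimizer of a differentiable objective function.

**Theorem 3** (Constraint qualification for almost every right-hand side). *Let $g_1,\dots,g_p\in\mathcal C^s(\Omega)$, $s>1$, have pseudoconvex sublevel sets, and let $\mu:=\max\{0,n-1-\chi(s)\}$. Then the following statements hold for almost every $b\in\mathbf R^p$.*

(i) *The Mangasarian–Fromovitz constraint qualification is satisfied on $S(b)$ outside a set of zero $\mathcal H^\mu$-measure.*

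(ii) *Let $p=1$. The unit vectors $\nu$ for which problem* (P$_b$) *with $f_0=-\langle\nu,\cdot\rangle$ has a solution without a Karush–Kuhn–Tucker multiplier form a set of zero $\mathcal H^\mu$-measure.*

*Conversely, for every $\mu'$ with $0\le\mu'<n-1-\chi(s)$ there is a single constraint of this class on $\mathbf R^n$ such that, for all $b$ in an interval, even the Abadie constraint qualification fails on a set of positive $\mathcal H^{\mu'}$-measure.*

**Proof.** The functions $g_i$ are quasiconvex by [12, Theorem 2]. The set of $b$ with $S(b)\ne\emptyset$ is invariant under addition of nonnegative vectors. Its boundary meets each line with direction $(1,\dots,1)$ at most once, and so has measure zero. Thus for almost every $b$, either $S(b)$ is empty or there is a point $\hat x$ with $g_i(\hat x)<b_i$ for all $i$.

Let $x$ be feasible, and suppose that every active constraint has a nonzero gradient at $x$. Applying (1) to all points near $\hat x$, we get $\langle\nabla g_i(x),\hat x-x\rangle<0$ for every active $i$. Hence the qualification can fail only at a critical point of some $g_i$ on the level $b_i$. Statement (i) follows from Theorem 1 with $q=1$.

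In (ii), a solution $x$ without a multiplier is therefore a critical point of $g_1$ on the level $b_1$, and $\nu\in N(x)$. So $(x,\nu)\in Z^*(b_1)$, and Theorem 1 applies again.

For the converse, take the function of Theorem 2 with $q=1$ and exponent $\mu'$. It increases strictly in $z$, so every point lies on the boundary of its own sublevel set. At a critical point the Bouligand tangent cone of this convex set is contained in a half-space, while the linearized cone is $\mathbf R^n$. □

**Remark 2.** Let $f$ be differentiable and strictly quasiconvex, and let $x$ not be a minimizer. Its sublevel set at $x$ is strongly pseudoconvex in the sense of [12, Definition 2] if and only if $\nabla f(x)\ne0$. Indeed, for differentiable $f$ that definition requires $\langle\nabla f(x),x'-x\rangle<0$ for all other points $x'$ of the set. When $\nabla f(x)\ne0$, this follows from (1), because $(x+x')/2$ is an interior point of the set. So Theorem 1 also bounds, level by level, the set where this hypothesis of [12, Theorems 10, 11] fails.

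**Example 1.** Let the constraints be quasiconvex and of class $C^2$, so that $\chi=2$. In $\mathbf R^2$ and $\mathbf R^3$, almost every right-hand side gives a problem which is qualified at all feasible points. In $\mathbf R^n$ with $n\ge4$, the unqualified points have zero $\mathcal H^{n-3}$-measure for almost every right-hand side. By Remark 1, for every $\varepsilon>0$ there is such a constraint for which their dimension is at least $n-3-\varepsilon$ for a whole interval of right-hand sides.
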